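\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RCA}{\mathsf{RCA}_0}
\newcommand{\WKL}{\mathsf{WKL}_0}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\ATR}{\mathsf{ATR}_0}
\newcommand{\PCA}{\Pi^1_1\text{-}\mathsf{CA}_0}
\newcommand{\LR}{\mathsf{LR}}
\newcommand{\LW}{\mathsf{LW}}
\newcommand{\LA}{\mathsf{LA}}
\newcommand{\Grz}{\mathsf{Grz}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\Sfour}{\mathsf{S4}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\DNR}{\mathrm{DNR}}
\newcommand{\ARITH}{\mathrm{ARITH}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
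\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\res}{\mathord{\upharpoonright}}

\title{Nested strict implication and the Big Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The s-logic of Mummert, Saadaoui, and Sovine describes implications and nonimplications in Reverse Mathematics, but does not allow them to be nested. We allow nesting by reading ``$A$ strictly implies $B$'' as the sentence which says that $A\to B$ holds in the ambient model and in every coded $\omega$-model of the base theory. With propositional variables ranging over arbitrary sentences, we determine the resulting modal logic for each of the Big Five systems. The systems $\ATR$ and $\PCA$ give Grzegorczyk's logic. The systems $\RCA$, $\WKL$, and $\ACA$ give three further logics, which we axiomatize and show to be decidable but not finitely axiomatizable. In each case, all instances of a modal formula are provable if and only if they all hold in every $\omega$-model.
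\end{abstract}

\maketitle

\section{Introduction}

Most results of Reverse Mathematics say that one principle does, or does not, imply another over a base theory~\cite{Simpson2009}. Mummert, Saadaoui, and Sovine~\cite{MSS} isolated the logic of such results. Their \emph{s-logic} has formulas $A\strictif B$ and $A\not\strictif B$, where $A$ and $B$ are propositional. It makes no reference to the base theory, and D'Agostino and Marcone~\cite{DM} showed that it reduces directly to propositional logic. Nested formulas such as $A\strictif(B\strictif C)$ were set aside in~\cite{MSS}, on the ground that the inner implication would need a formalized provability predicate. That reading leads to the provability logic $\GL$, which by Solovay's theorem~\cite{Solovay} is the same for all of the usual base theories.

There is a second reading, which needs no provability predicate. A nonimplication is usually established by building an $\omega$-model, and a countable $\omega$-model can be coded by a single set. Thus there is a sentence of the language $L_2$ of second-order arithmetic which says that no counterexample to $A\to B$ is available: neither the ambient model nor any coded $\omega$-model of the base theory is one. In the standard model, this sentence expresses ordinary implication over $\omega$-models. Since it is a sentence of $L_2$, it can be nested.

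Our goal is to find all laws of this nested implication, with variables ranging over arbitrary $L_2$-sentences, for each of the Big Five systems. The answer depends on the base theory. We obtain the following logics, each characterized by a class of finite Kripke frames.
\begin{center}
\smallskip
\begin{tabular}{llp{2.9in}}
Base theory & Logic & Finite frames\\ \hline
$\RCA$ & $\LR$ & preorders in which all branching points see a common terminal point\\
$\WKL$ & $\LW$ & preorders in which all branching points see a common point\\
$\ACA$ & $\LA$ & partial orders in which all nonterminal points see a common terminal point\\
$\ATR$, $\PCA$ & $\Grz$ & all partial orders
\end{tabular}
\smallskip
\end{center}
The new laws have a common source. A model that contains a sufficient variety of coded models must contain a code for one canonical model. For example, if two Scott sets are coded in $M$ and no Scott set is coded in both, then $M$ contains the halting problem, and therefore a canonical Scott set. The main work is to show that there are no further laws. For the three weakest systems, we replace Solovay's self-referential construction with constructions in the Turing degrees.

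Earlier work concerns mainly the strong end of this table. Solovay showed that $\GL$ is the logic of provability with the $\omega$-rule in full second-order arithmetic, and Grzegorczyk's logic $\Grz$ is the known counterpart of $\GL$ for ``true and provable''; see~\cite[Chapters 12 and 14]{Boolos}. Our short argument for $\ATR$ and $\PCA$ is an adaptation of his method. The $\omega$-model incompleteness theorem of Friedman and Steel~\cite{Steel} is a form of L\"ob's theorem for extensions of $\ACA$, and Suzuki and Yokoyama~\cite{SY} have recently derived it from the derivability conditions. One consequence of our results is that the matching completeness theorem is false for $\ACA$. Below $\ACA$, even L\"ob's theorem fails, because $\WKL$ proves that it has a coded $\omega$-model~\cite[Section VIII.2]{Simpson2009}. Coded models of weak systems play a central role in~\cite{FKWY,Pakhomov}, but we know of no previous determination of their modal logic.

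\section{Coded models and nested s-logic}\label{sec2}

In this section, we define the interpretation and the four logics, state the main theorem, and characterize the logics by finite frames.

\begin{definition}[Formulas]
The \emph{formulas} are built from propositional variables with the Boolean connectives and $\Box$. We write $\Diamond A$ for $\lnot\Box\lnot A$, $A\strictif B$ for $\Box(A\to B)$, and $A\not\strictif B$ for $\lnot\Box(A\to B)$.
\end{definition}

Because $\Box A$ is equivalent to $\top\strictif A$, this is the language of s-logic with nesting and Boolean combinations permitted.

A \emph{base theory} is a finitely axiomatizable extension $T$ of $\RCA$, which we identify with a single sentence. Each of the Big Five is a base theory. A set $E$ \emph{codes} the model whose numbers are those of the ambient model and whose sets are the columns $E_n=\{x:\langle n,x\rangle\in E\}$. For an $L_2$-sentence $\theta$, let $\theta^E$ be the arithmetical formula obtained by restricting the set quantifiers of $\theta$ to these columns. As in~\cite{FKWY,Pakhomov}, a code is not required to carry a satisfaction predicate. We write $[\theta]$ for the $\Pi^1_1$ sentence $\forall E\,(T^E\to\theta^E)$.

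\begin{definition}[Interpretations]
A \emph{$T$-interpretation} assigns an $L_2$-sentence $p^*$ to each variable $p$. It is extended to all formulas so that it commutes with the Boolean connectives and
\[
(\Box A)^* = A^*\land[A^*].
\]
\end{definition}

The first conjunct counts the ambient model among the possible counterexamples. It ensures that strict implication obeys modus ponens.

We identify an $\omega$-model with its family of sets. The $\omega$-models of $\RCA$, $\WKL$, and $\ACA$ are the Turing ideals, the Scott sets, and the jump ideals, respectively. We write $N\prec M$ if $M$ contains a code for $N$, and $N\preceq M$ if $N\prec M$ or $N=M$. On Turing ideals, $N\prec M$ implies $N\subseteq M$, so $\prec$ is transitive. An $\omega$-model $M$ of $T$ satisfies $(\Box A)^*$ if and only if every model $N\preceq M$ of $T$ satisfies $A^*$.

\begin{example}\label{ex:arith}
Let $\ARITH(X)$ be the family of sets arithmetical in $X$. The $\omega$-jump $X^{(\omega)}$ computes a code for $\ARITH(X)$, and it is arithmetical in any code for a jump ideal containing $X$. Thus, if $T=\ACA$ and $p^*$ says that every set is arithmetical, then $(\Diamond p)^*$ holds in a jump ideal $M$ if and only if $M=\ARITH(\emptyset)$ or $\emptyset^{(\omega)}\in M$.
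\end{example}

\begin{definition}[The four logics]
Let $\br(p)$ be $\Diamond\Box p\land\Diamond\Box\lnot p$, and let $\ct(p)$ be $\Diamond p\land\Diamond\lnot p$. For each $n\geq1$, consider the following axioms, in which $i$ runs from $1$ to $n$:
\begin{align*}
(\mathsf r_n)\qquad &\textstyle\bigwedge_i\Diamond(\br(p_i)\land\Box\Diamond q_i)\to\Diamond\bigwedge_i q_i,\\
(\mathsf w_n)\qquad &\textstyle\bigwedge_i\Diamond(\br(p_i)\land\Box q_i)\to\Diamond\bigwedge_i q_i,\\
(\mathsf a_n)\qquad &\textstyle\bigwedge_i\Diamond(\ct(p_i)\land\Box\Diamond q_i)\to\Diamond\bigwedge_i q_i.
\end{align*}
The logic $\Grz$ is the normal extension of $\Sfour$ by $\Box(\Box(p\to\Box p)\to p)\to\Box p$. The logics $\LR$ and $\LW$ are the normal extensions of $\Sfour$ by all $\mathsf r_n$ and by all $\mathsf w_n$, respectively. The logic $\LA$ is the normal extension of $\Grz$ by all $\mathsf a_n$.
\end{definition}

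\begin{theorem}[Main theorem]\label{thm:main}
Let $(T,L)$ be one of $(\RCA,\LR)$, $(\WKL,\LW)$, and $(\ACA,\LA)$, or let $T$ be a true base theory that includes $\ATR$ and let $L=\Grz$. The following are equivalent for each formula $A$.
\begin{enumerate}
\item $A$ belongs to $L$.
\item For every $T$-interpretation, $T$ proves $A^*$.
\item For every $T$-interpretation, every countable $\omega$-model of $T$ satisfies $A^*$.
\end{enumerate}
\end{theorem}

Clearly (2) implies (3). We prove that (1) implies (2) in Section~\ref{sec:sound}, and that (3) implies (1) in Sections~\ref{sec:strong} and~\ref{sec:weak}.

\subsection{Finite frames}

To match the relation $\preceq$, we let the points of a Kripke frame see downward. In particular, the root of a finite tree is its greatest element.

\begin{definition}[Frames]
A \emph{frame} is a finite nonempty preorder $(F,\leq)$. Under a valuation on $F$, the formula $\Box A$ holds at $x$ if $A$ holds at every $y\leq x$. A point $x$ is \emph{terminal} if $y\leq x$ implies $y=x$. It is \emph{branching} if there are $y,z\leq x$ with no common lower bound. A frame is
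\begin{itemize}
\item an \emph{r-frame} if some terminal point lies below every branching point;
\item a \emph{w-frame} if some point lies below every branching point;
\item an \emph{a-frame} if it is a partial order and some terminal point lies below every nonterminal point.
\end{itemize}
An \emph{augmented tree} is an a-frame obtained from a finite tree by adding a new terminal point below all nodes that are not leaves.
\end{definition}

\begin{theorem}[Finite frames]\label{thm:fmp}
The logics $\LR$, $\LW$, $\LA$, and $\Grz$ consist of the formulas valid in all r-frames, all w-frames, all a-frames, and all finite partial orders, respectively. A formula outside $\Grz$ fails at the root of a finite tree, and a formula outside $\LA$ fails at the root of an augmented tree.
\end{theorem}

\begin{proof}
The case of $\Grz$ is well known, and we use the standard methods of filtration and selection~\cite{CZ}. The formula $\br(p)$ can hold only at a branching point, and $\ct(p)$ only at a nonterminal point. If $m\leq x$ and $\Box q$ holds at $x$, then $q$ holds at $m$. If $m$ is terminal, then $\Box\Diamond q$ at $x$ is enough. Thus the axioms are valid in the stated frames.

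For the converse, let $L$ be one of the four logics, let $A\notin L$, and let $\Sigma$ be the set of subformulas of $A$. We work in the canonical model of $L$, below a maximal consistent set $r$ that contains $\lnot A$.

Suppose that $L\neq\Grz$. Call $x\leq r$ \emph{active} if it contains a formula $\br(B)$, in the case of $\LR$ or $\LW$, or a formula $\ct(B)$, in the case of $\LA$. A point above an active point is active. Let $\Delta$ be the set of formulas $C$ such that some active point contains $\Box C$, in the case of $\LW$, or $\Box\Diamond C$, in the other two cases. By the axioms, $r$ contains $\Diamond(C_1\land\dots\land C_n)$ for all $C_1,\dots,C_n\in\Delta$. Hence $\Delta$ extends to a maximal consistent set $m$, and $m$ lies below every active point. The formulas $\Box\Diamond(C\to\Box C)$ are theorems of $\Sfour$. Thus, for $\LR$ and $\LA$, if there is an active point then $m$ contains every formula $C\to\Box C$, and so is terminal. If there is no active point, the copy of $m$ added below will be isolated and will play no role.

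\textbf{Case 1:} $L$ is $\LW$ or $\LR$. Let $b(x)=\{\Box B\in\Sigma:\Box B\in x\}$. Put $f(x)=\infty$ if $x$ is active, and $f(x)=\{\Box B\in\Sigma:\Diamond\Box B\in x\}$ otherwise. If $x$ is inactive and $y\leq x$, then $f(y)=f(x)$, because $\Diamond\Box B\in x\setminus y$ would give $\br(\Box B)\in x$. Hence, by descending finitely many times from an inactive $x$, we find $x_0\leq x$ with $b(x_0)=f(x)$.

Let $F$ be the finite set of pairs $\bar x=(x\cap\Sigma,f(x))$, with the valuation given by the first coordinate. Put $\bar y\leq\bar x$ if $b(x)\subseteq b(y)$ and $f(x)\in\{f(y),\infty\}$. This is a preorder, and $y\leq x$ implies $\bar y\leq\bar x$. By induction, a formula $B\in\Sigma$ holds at $\bar x$ if and only if $B\in x$. If $x$ is inactive, then $\bar x_0$ lies below every point below $\bar x$, so $\bar x$ is not branching. Thus every branching point lies above $\bar m$, and $F$ is a w-frame in which $A$ fails. For $\LR$, add a terminal copy of $m$ below the points $\bar x$ with $x$ active. The same induction applies, and the result is an r-frame.

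\textbf{Case 2:} $L$ is $\Grz$ or $\LA$. We select a tree of points, starting with $r$. For each node $x$ and each $\Box B\in\Sigma$ with $B\in x$ and $\Box B\notin x$, Grzegorczyk's axiom gives $y\leq x$ containing $\lnot B$ and $\Box(B\to\Box B)$. Make a copy of $y$ a child of $x$. The formula $\Box B$ never requires a child at or below $y$, so the tree is finite. By induction, a formula $B\in\Sigma$ holds at a node $x$ of the tree if and only if $B\in x$. For $\LA$, each node with a child is active, so this remains true when we add a copy of $m$ below all such nodes.
\end{proof}

\section{Soundness}\label{sec:sound}

We begin with the part of soundness that is familiar from provability logic. Let $\pi(e)$ be the $\Pi^1_1$ formula which says that every function has an initial segment in the $e$th c.e.\ set of strings. The normal form theorem~\cite[Lemma V.1.4]{Simpson2009} and the recursion theorem give the following \emph{fixed point property}. If $\chi_1(\bar x),\dots,\chi_k(\bar x)$ are $\Pi^1_1$ formulas whose only free variables are the number variables $\bar x=x_1,\dots,x_k$, then there are numbers $\bar e=e_1,\dots,e_k$ such that $\ACA$ proves $\pi(e_i)\leftrightarrow\chi_i(\bar e)$ for each $i$.

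\begin{lemma}\label{lem:lob}
For each base theory $T$, the formulas all of whose $T$-interpretations are provable in $T$ form a normal extension of $\Sfour$. If $T$ includes $\ACA$, then $T$ proves $[[\theta]\to\theta]\to[\theta]$ for each sentence $\theta$, and this logic includes $\Grz$.
\end{lemma}

\begin{proof}
If $T$ proves $\theta$, then relativizing the proof shows that $T$ proves $[\theta]$. Clearly $T$ proves $[\theta\to\psi]\to([\theta]\to[\psi])$. It proves $[\theta]\to[[\theta]]$ because each column of a set is a set. The first claim follows.

If $T$ includes $\ACA$, choose $e$ so that $\ACA$ proves $\pi(e)\leftrightarrow[\pi(e)\to\theta]$. The sentence $\psi=(\pi(e)\to\theta)$ is provably equivalent to $[\psi]\to\theta$, and the usual proof of L\"ob's theorem gives the stated scheme; compare~\cite{SY}. Now reason in $T$, and suppose that $(\Box p)^*$ fails. By this scheme, either the ambient model or some coded model of $T$ satisfies $[p^*]\land\lnot p^*$. That model satisfies $(\Box(p\to\Box p)\land\lnot p)^*$. This proves Grzegorczyk's axiom.
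\end{proof}

The remaining axioms rest on two lemmas about codes. The first is essentially due to Jockusch~\cite{Jockusch}.

\begin{lemma}\label{lem:dom}
The following are provable in $\RCA$.
\begin{enumerate}
\item If $E$ codes a model $N$ of $\RCA$ that does not satisfy $\WKL$, then $E$ computes a function that dominates every function in $N$.
\item A function that dominates every computable function computes a code for the family of computable sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V\in N$ be an infinite binary tree with no path in $N$. Let $d(n,k)$ be the least $l$ such that $(E_n)_k\res l\notin V$, and let $g(k)=\max_{n\leq k}d(n,k)$. Given $h\in N$, form the set whose $k$th column is the leftmost string of length $h(k)$ in $V$, followed by zeros. This set is some $E_n$, and $g(k)>h(k)$ for all $k\geq n$.

(2) Let $g$ be the dominating function. Put $x$ into column $\langle e,c\rangle$ if $\Phi_e(y)$ halts within $g(y)+c$ steps for all $y\leq x$, and $\Phi_e(x)=1$. Each column is finite or is computed by a total $\Phi_e$. Each computable set occurs, because $g$ dominates its running time.
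\end{proof}

We write $X\gg Z$ if $X$ computes a path through every infinite $Z$-computable binary tree, and we call $X$ a \emph{PA set} if $X\gg\emptyset$. There is a computable binary tree $U$ such that, provably in $\RCA$, the tree $U$ is infinite and every path through it codes a model of $\WKL$. See~\cite[Lemma 3.2]{FKWY}, and note that $\Sigma^0_1$ induction passes to coded models. The next argument is of a kind that goes back to Ku\v cera~\cite{Kucera}.

\begin{lemma}\label{lem:pair}
If $X$ and $Y$ are PA sets and $\emptyset'\not\leq_T X\oplus Y$, then some PA set is computable from both $X$ and $Y$. Moreover, $\RCA$ proves that if two coded models of $\WKL$ contain no common path through $U$, then $\emptyset'$ exists.
\end{lemma}

\begin{proof}
We define uniformly computable infinite trees $U_n$. The tree $U_n$ copies $U$ level by level until $n$ enters $\emptyset'$. If this happens at stage $s$, then from level $s$ on it contains only the leftmost string of length $s$ in $U$, extended by zeros. Let $(P_n)$ and $(Q_n)$ be sequences of paths through these trees, computed from $X$ and $Y$ or taken from the two models. If $n\in\emptyset'$, then $P_n=Q_n$. If $P_n=Q_n$ for some $n\notin\emptyset'$, we have a common path through $U$, and such a path is a PA set. Otherwise $\emptyset'=\{n:P_n=Q_n\}$, so $\emptyset'$ is $\Delta^0_1$ in the two sequences.
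\end{proof}

\begin{theorem}[Soundness]
In Theorem~\ref{thm:main}, (1) implies (2).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lob}, it remains to treat $\mathsf r_n$, $\mathsf w_n$, and $\mathsf a_n$. For each of the three theories $T$, we give an arithmetical formula $\mu(E)$ such that $T$ proves the following.
\begin{enumerate}
\item[(a)] All sets satisfying $\mu$ code the same model, and this model satisfies $T$.
\item[(b)] If $\br(p)^*$ holds, then some set satisfies $\mu$. For $\ACA$, it is enough that $\ct(p)^*$ holds.
\item[(c)] For $\RCA$ and $\ACA$, the model in (a) contains no code for a model of $T$.
\end{enumerate}
This suffices. Reason in $T$, and suppose that the hypothesis of the axiom is witnessed by $M_1,\dots,M_n$, each of which is the ambient model or a coded model of $T$. By (b), applied within $M_i$, each $M_i$ contains a code for the model in (a). That model then satisfies each $q_i^*$, where we use (c) for $\mathsf r_n$ and $\mathsf a_n$.

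For (b), note that $\br(p)^*$ gives models $N_0$ and $N_1$ of $T$ that satisfy $(\Box p)^*$ and $(\Box\lnot p)^*$. Neither can be the ambient model, and they contain no common code for a model of $T$.

\textbf{Case 1:} $T=\WKL$. Let $\mu(E)$ say that $E$ follows, at each step, the leftmost immediate successor that has extensions of every length in $U$. Then (a) is clear. By Lemma~\ref{lem:pair}, $\br(p)^*$ implies that $\emptyset'$ exists, and $\emptyset'$ computes this path.

\textbf{Case 2:} $T=\RCA$. Let $\mu(E)$ say that the columns of $E$ are exactly the computable sets. Again (a) is clear. If $N_0$ and $N_1$ both satisfy $\WKL$, then $\emptyset'$ exists by Lemma~\ref{lem:pair}, and it computes a function that dominates every computable function. Otherwise such a function exists by Lemma~\ref{lem:dom}(1). Thus (b) follows from Lemma~\ref{lem:dom}(2). For (c), if $D$ is computable, then $\{k:k\notin D_k\}$ is a computable set that is not a column of $D$.

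\textbf{Case 3:} $T=\ACA$. Let $J_n$ denote the sequence $(\emptyset,\emptyset',\dots,\emptyset^{(n)})$; the relation ``$X=J_n$'' is arithmetical. Let $\mu(E)$ say that each $J_n$ is a column of $E$, and that the columns are exactly the sets computable from some $J_n$. Then (a) holds. By arithmetical induction, every coded model of $\ACA$ contains each $J_n$. If $\ct(p)^*$ holds, there is such a model, and arithmetical comprehension lists those of its sets that are computable from some $J_n$. This gives (b). The diagonal argument of Case 2 gives (c).
\end{proof}

\section{Completeness for the three strong systems}\label{sec:strong}

Each of our completeness proofs maps a family of $\omega$-models definably onto a frame. This is a common pattern; see, for example,~\cite{HL}.

\begin{definition}[Labelings]\label{def:label}
Let $\cW$ be a family of countable $\omega$-models of $T$ that contains every model of $T$ coded in one of its members. A \emph{labeling} of $\cW$ by a frame $F$ is a map $\ell\colon\cW\to F$ with the following properties.
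\begin{enumerate}
\item[(L1)] If $N\prec M$ are in $\cW$, then $\ell(N)\leq\ell(M)$.
\item[(L2)] If $y\leq\ell(M)$, then $y=\ell(N)$ for some $N\preceq M$ in $\cW$.
\item[(L3)] For each $x\in F$, there is a sentence $\lambda_x$ that holds in exactly those $M\in\cW$ with $\ell(M)=x$.
\end{enumerate}
\end{definition}

Given a labeling and a valuation on $F$, let $p^*$ be the disjunction of the sentences $\lambda_x$ such that $p$ holds at $x$. By induction on $A$, a model $M\in\cW$ satisfies $A^*$ if and only if $A$ holds at $\ell(M)$. Thus, to show that (3) implies (1) in Theorem~\ref{thm:main}, it is enough to find a labeling by each frame supplied by Theorem~\ref{thm:fmp} whose range includes the refuting point.

The first proof is Solovay's, in the witness comparison form of~\cite{dJJM}, with well-orderings in place of proofs.

\begin{theorem}[Completeness above $\ATR$]
Let $T$ be a true base theory that includes $\ATR$, and let $F$ be a finite tree with root $r$. The countable $\omega$-models of $T$ have a labeling by $F$ whose range includes $r$.
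\end{theorem}

\begin{proof}
Suppose that a number $e_v$ is given for each node $v\neq r$. Using the Kleene--Brouwer ordering, we uniformly obtain computable linear orders $O_v$ such that $\ACA$ proves that $\pi(e_v)$ holds if and only if $O_v$ is well ordered. Fix an ordering of the children of each node. Let $\rho_v$ be the $\Pi^1_1$ sentence which says that
\begin{itemize}
\item $O_v$ is well ordered;
\item for no earlier sibling $u$ is $O_u$ isomorphic to an initial segment of $O_v$;
\item for no later sibling $u$ is $O_u$ isomorphic to a proper initial segment of $O_v$.
\end{itemize}
By comparability of well-orderings~\cite[Section V.6]{Simpson2009}, $\ATR$ proves that if $\pi(e_v)$ holds for some child $v$ of $w$, then $\rho_v$ holds for exactly one child $v$ of $w$.

Let $\lambda_w$ say that $\rho_v$ holds whenever $w\leq v<r$, and that $\pi(e_v)$ fails for each child $v$ of $w$. Each model $M$ of $T$ satisfies exactly one $\lambda_w$, and we put $\ell(M)=w$. By the fixed point property, we may choose the numbers $e_v$ so that $\pi(e_v)$ is provably equivalent to $[\lnot\lambda_v]$.

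Property (L1) holds because $\Pi^1_1$ sentences pass to $\omega$-submodels. If $\ell(M)=w$ and $v$ is a child of $w$, then $[\lnot\lambda_v]$ fails in $M$, so some $N\prec M$ has label $v$. Iterating this gives (L2). Finally, let $M$ be a countable elementary submodel of the standard model. If $\ell(M)=v\neq r$, then $\pi(e_v)$ is true, so no countable $\omega$-model of $T$ satisfies $\lambda_v$. But $M$ is such a model. Hence $\ell(M)=r$.
\end{proof}

In $\ACA$ we cannot compare well-orderings. Instead, we label a model according to which of finitely many special functions it contains. A \emph{singleton} is a function that is the only path through some computable subtree of $\omega^{<\omega}$. The presence of a given singleton in an $\omega$-model is expressed by a sentence. If $Z$ is a singleton and $f$ is the only path through a $Z$-computable tree, then $Z\oplus f$ is a singleton. It is standard that each $\emptyset^{(\omega\cdot h)}$, for $h\in\omega$, has the Turing degree of a singleton.

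The next lemma uses Harrington's construction of arithmetically incomparable singletons, in the form presented by Simpson~\cite{Simpson2016}. We add a requirement on joins, which we meet by a coding device going back to Mostowski~\cite{Mostowski}.

\begin{lemma}\label{lem:tower}
Let $Z,S_1,\dots,S_k$ be singletons. There are singletons $X_1,\dots,X_k\geq_T Z$ such that, for all $i$ and all $j\neq i$,
\[
X_i^{(\omega)}\equiv_T X_i\oplus Z^{(\omega)}\equiv_T S_i\oplus Z^{(\omega)}
\quad\text{and}\quad
Z^{(\omega)}\leq_T X_i\oplus X_j.
\]
\end{lemma}

\begin{proof}
Let $V_i$ be a computable tree whose only path is $S_i$.

\textbf{Step 1:} inverting one jump. Given an oracle $C$ and a number $n$, we define maps $H_1,\dots,H_k\colon\omega^{<\omega}\to\omega^{<\omega}$, uniformly computably in $C'$. Put $H_i(\sigma)=\sigma$ for $|\sigma|\leq n$. List the pairs $(i,\sigma)$ with $|\sigma|>n$ as $(i_t,\sigma_t)$, for $t\in\omega$, so that for each $i$ every string comes after its initial segments. We also define \emph{marker positions} $l_0<l_1<\cdots$, starting with $l_0=n+1$.

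At step $t$, let $i=i_t$, write $\sigma_t=\sigma a$ with $a\in\omega$, and let $e=|\sigma|-n$. Extend $H_i(\sigma)a$ to length $l_t+1$, writing $1+C'(s)$ at each new position of the form $l_s$, and $0$ at the other new positions. If some further extension $\tau$ makes $\Phi_e^{C\oplus\tau}(e)$ converge, pass to such an extension. Call the result $H_i(\sigma_t)$, and put $l_{t+1}=|H_i(\sigma_t)|+1$.

Since $H_i(\sigma a)$ extends $H_i(\sigma)a$, the map $H_i$ extends to an injection on $\omega^\omega$. Uniformly in $f$, $C$, and $n$, we have
\begin{equation}\label{eq:jump}
(C\oplus H_i(f))'\equiv_T C'\oplus H_i(f)\equiv_T C'\oplus f.
\end{equation}
Each $H_i(f)$ has the value $1+C'(s)$ at $l_s$. It can have a nonzero value strictly between $l_t$ and $l_{t+1}$ only if $i=i_t$. Thus, for $i\neq j$, the markers are exactly the positions above $n$ at which both $H_i(f)$ and $H_j(g)$ are nonzero. Hence $H_i(f)\oplus H_j(g)$ uniformly computes $C'$.

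\textbf{Step 2:} lowering the complexity of a tree. Let $Q$ be a $C'$-computable tree, and let $\widehat Q$ consist of the initial segments of the strings $H_i(\sigma)$ with $\sigma\in Q$. This tree is $C'$-computable, and its paths are the functions $H_i(f)$ for paths $f$ through $Q$. Write the statement that the $C'$-computation for $\widehat Q$ does not reject $\tau$ as $\forall a\,\exists b\,R(\tau,a,b)$, with $R$ computable in $C$.

For $n\leq l<|\tau|$, let $s_\tau(l)$ be the least $c$, if there is one, such that
\[
\forall l'\leq l+1\ \forall a\leq l\ \exists b\leq c\ R(\tau\res l',a,b).
\]
When all these values exist, let $\tau^+$ be the result of replacing $\tau(l)$ with $\langle\tau(l),s_\tau(l)\rangle$ for each $l\geq n$. Let $Q^+$ be the set of all strings $\tau^+$ whose initial segments of length at most $n$ are in $V_i$. Then $Q^+$ is a $C$-computable tree that agrees with $V_i$ up to length $n$. We obtain an index for such a tree effectively, even if the given index for $Q$ does not define a tree.

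Suppose that $Q$ also agrees with $V_i$ up to length $n$. Then $\sigma\mapsto H_i(\sigma)^+$ maps $Q$ into $Q^+$, preserves extension, does not decrease length, and fixes the first $n$ entries. It induces a bijection between the paths through $Q$ and the paths through $Q^+$.

\textbf{Step 3:} iteration. By the recursion theorem, there are trees $Q_i^n$, uniformly computable in $Z^{(n)}$, such that $Q_i^n=(Q_i^{n+1})^+$, where Steps 1 and 2 are applied with $C=Z^{(n)}$ and the number $n$. Let $\Gamma_i^n\colon Q_i^{n+1}\to Q_i^n$ be the map from Step 2. For fixed $n$, the strings
\[
\Gamma_i^n\circ\dots\circ\Gamma_i^{u-1}(S_i\res u),\qquad u\geq n,
\]
form a chain in $Q_i^n$ with unbounded lengths. Their union $f_i^n$ is a path that is computable from $S_i\oplus Z^{(\omega)}$. We have $f_i^n=\Gamma_i^n(f_i^{n+1})$ and $f_i^n\res n=S_i\res n$.

Any path $g^0$ through $Q_i^0$ has successive preimages $g^u$ through $Q_i^u$. The strings $g^u\res u$ form a chain in $V_i$, so $g^u\res u=S_i\res u$, and therefore $g^0=f_i^0$. Thus $X_i=Z\oplus f_i^0$ is a singleton.

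By~\eqref{eq:jump} and induction, $X_i^{(n)}\equiv_T f_i^n\oplus Z^{(n)}\equiv_T X_i\oplus Z^{(n)}$ uniformly in $n$. Hence $X_i^{(\omega)}\equiv_T X_i\oplus Z^{(\omega)}\equiv_T S_i\oplus Z^{(\omega)}$. Finally, for $i\neq j$, the join $f_i^n\oplus f_j^n$ uniformly computes $Z^{(n+1)}$, and then $f_i^{n+1}\oplus f_j^{n+1}$. Thus $X_i\oplus X_j$ computes $Z^{(\omega)}$.
\end{proof}

In this lemma, $Z^{(\omega)}$ is not arithmetical in $X_j$, because $X_j^{(\omega)}$ is not. If $k\geq2$, it follows from the join condition that no $X_i$ is arithmetical.

\begin{theorem}[Completeness for $\ACA$]
Let $F$ be an augmented tree with root $r$. Some family of jump ideals has a labeling by $F$ whose range includes $r$.
\end{theorem}

\begin{proof}
Let $m$ be the added point. For a node $w$ of the original tree, let $h(w)$ be its height, with leaves at height $0$, and let $w^+$ be its parent. If $h(r)=0$, we use the family $\{\ARITH(\emptyset)\}$. So assume that $d=h(r)\geq1$.

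For $h\leq d$, let $Z_h$ be a singleton with the degree of $\emptyset^{(\omega\cdot h)}$. Put $X_r=Z_d$. For $h=d-1,\dots,0$ in turn, apply Lemma~\ref{lem:tower} to $Z_h$, with one target $X_{w^+}$ for each node $w$ of height $h$, and with one extra target to ensure that $k\geq2$. We obtain nonarithmetical singletons $X_w\geq_T Z_{h(w)}$ such that
\begin{enumerate}
\item[(i)] $X_w^{(\omega)}\equiv_T X_w\oplus Z_{h(w)+1}\equiv_T X_{w^+}$ for $w\neq r$;
\item[(ii)] $Z_{h+1}\leq_T X_v\oplus X_w$ for distinct nodes $v$ and $w$ of height $h$.
\end{enumerate}

For a countable jump ideal $M$, let $I(M)=\{w:X_w\in M\}$, and let $h\leq d$ be greatest with $Z_h\in M$. By (i), the set $I(M)$ is closed downward in the tree, and its maximal elements have height $h$. By (ii), it has at most one maximal element. Let $\ell(M)$ be this element, or $m$ if $I(M)$ is empty. Then (L3) holds, and $\ell(\ARITH(X_r))=r$.

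If $N\prec M$, then $I(N)\subseteq I(M)$. Also $Z_1\in M$ by Example~\ref{ex:arith}, so $\ell(M)$ is not a leaf of the original tree. This gives (L1). If $v<\ell(M)$ is a node of the tree, then $X_v^{(\omega)}\in M$ by (i), so $\ARITH(X_v)\prec M$. This model contains $X_v$ but not $X_{v^+}$, so it has label $v$. If $m<\ell(M)$, then $\ARITH(\emptyset)\prec M$, and this model has label $m$. This gives (L2).
\end{proof}

\section{Completeness for the two weak systems}\label{sec:weak}

For $\RCA$ and $\WKL$, we must label frames in which distinct points can see each other. We work with a countable, arithmetically presented family of models and assign the labels by a finite extension argument. Three lemmas on PA sets make this possible.

\subsection{Three lemmas on PA sets}

Let $\DNR(Z)$ be the class of $D\in2^\omega$ such that $D(n)\neq\Phi_n^Z(n)$ for all $n$. We recall some standard facts; see~\cite{JS}. We have $X\gg Z$ if and only if $X$ computes a member of $\DNR(Z)$. In that case $X\geq_T Z$, and $X$ can uniformly choose a nonempty class from any two $\Pi^0_1(Z)$ subclasses of $2^\omega$ that are not both empty. The construction of the tree $U$ is uniform in a prescribed first column. Thus there is a nonempty $\Pi^0_1(Z)$ class $\cS(Z)$ such that each $E\in\cS(Z)$ codes a Scott set and has $E_0\in\DNR(Z)$.

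The first lemma supplies new models. Its proof combines Ku\v cera's coding~\cite{Kucera} with an alternation of the kind used in~\cite{BLN}.

\begin{lemma}\label{lem:fresh}
Let $M$ be a Turing ideal that contains a set $\gg Z$. Let $K_1,\dots,K_s$ be Turing ideals with $M\not\subseteq K_a$ for each $a$, and let $D_1,\dots,D_t\in\DNR(Z)$. There is a Scott set $N\prec M$ that contains $Z$, contains none of $D_1,\dots,D_t$, and is included in none of $K_1,\dots,K_s$.
\end{lemma}

\begin{proof}
We may discard those $D_a$ that are not in $M$. Taking a finite join, choose $X\in M$ such that $X\gg Z$, $X$ computes each $D_a$, and $X$ belongs to no $K_a$.

From an index for a nonempty $\Pi^0_1(Z)$ class $\cC\subseteq\cS(Z)$ and a number $c$, the recursion theorem effectively gives a number $n=n(\cC,c)$ with the following property: if all $E\in\cC$ have the same value $E_c(n)$, then $\Phi_n^Z(n)$ converges to that value. Therefore, for each $D\in\DNR(Z)$, some $E\in\cC$ has $E_c(n)\neq D(n)$. When $c=0$, both values of $E_0(n)$ occur in $\cC$.

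Let $k=s+2$. Computably in $X$, we shrink $k$ nonempty classes $\cC^0,\dots,\cC^{k-1}$, each initially equal to $\cS(Z)$. At stage $u$ we change only $\cC^i$, where $i\equiv u\pmod k$, as follows.
\begin{enumerate}
\item Form a self-delimiting binary message that contains $X\res u$ and the current indices of the other classes. For each bit $b$ of the message in turn, compute $n=n(\cC^i,0)$ and replace $\cC^i$ with $\{E\in\cC^i:E_0(n)=b\}$.
\item For each $c\leq u$ and each $D_a$ in turn, compute $n=n(\cC^i,c)$ and replace $\cC^i$ with $\{E\in\cC^i:E_c(n)\neq D_a(n)\}$.
\item Using $X\gg Z$, pass to a nonempty subclass whose members agree on their first $u$ bits.
\end{enumerate}
The $i$th sequence of classes converges to an $X$-computable set $E^i\in\cS(Z)$. The Scott set $N_i\prec M$ coded by $E^i$ contains $Z$ and omits each $D_a$.

We claim that $E^i_0\oplus E^j_0$ computes $X$ when $i\neq j$. Given the index of $\cC^i$ at the start of one of its stages, we can read the message of that stage from $E_0^i$, one bit at a time. The message contains the index that $\cC^j$ will have at the start of its next stage. The same is true with $i$ and $j$ exchanged. Starting from the index of $\cS(Z)$, we can thus read all messages for $i$ and $j$, and so compute $X$. It follows that each $K_a$ includes at most one $N_i$. Since $k>s$, some $N_i$ is as required.
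\end{proof}

The second lemma codes a given set into every PA set below a suitable one.

\begin{lemma}\label{lem:code}
For each set $Y$, there is a PA set $P\leq_T Y\oplus\emptyset'$ such that $Y\leq_T X\oplus\emptyset'$ for every PA set $X\leq_T P$.
\end{lemma}

\begin{proof}
Computably in $\emptyset'$, we define nested nonempty $\Pi^0_1$ classes $\cC_\sigma$, for $\sigma\in2^{<\omega}$, starting with $\DNR(\emptyset)$. Given $\cC_\sigma$, put $\cD_0=\cD_1=\cC_\sigma$ and treat each $e\leq|\sigma|$ in turn. By the recursion theorem, find $n$ such that $\Phi_n(n)$ searches for $b\in\{0,1\}$ with
\[
\Phi_e^P(n)\mathord{\downarrow}=1-b\quad\text{for all }P\in\cD_b,
\]
and outputs $1-b$ for the first $b$ found. If the search finds $b$, then no $P\in\cD_b$ has $\Phi_e^P\in\DNR(\emptyset)$, and we change nothing. If the search fails, then for both values of $b$ we remove from $\cD_b$ all $P$ with $\Phi_e^P(n)\mathord{\downarrow}=1-b$. Both classes remain nonempty. After treating each $e$, let $\cC_{\sigma b}$ be a nonempty subclass of $\cD_b$ whose members agree on their first $|\sigma|$ bits.

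Let $P$ be the member of $\bigcap_s\cC_{Y\res s}$. Then $P$ is a PA set and $P\leq_T Y\oplus\emptyset'$. A PA set $X\leq_T P$ computes some $D=\Phi_e^P\in\DNR(\emptyset)$. Given $\sigma=Y\res s$ with $s\geq e$, use $\emptyset'$ to find the number $n$ and the outcome of the search for $\sigma$ and $e$. If the search finds $b$, then $Y(s)=1-b$. If it fails, then $Y(s)=D(n)$. Thus $X\oplus\emptyset'$ computes $Y$.
\end{proof}

The third lemma is a relativized case of a theorem of Day and Reimann~\cite{DR}. We recall the short direct proof, which follows an argument of Ku\v cera and Miller.

\begin{lemma}\label{lem:dr}
If $X\gg Y$ and $\emptyset'\not\leq_T X$, then $Y'\leq_T X\oplus\emptyset'$.
\end{lemma}

\begin{proof}
The set $X$ computes a total function $g$ such that $g(n,k)=1$ if $k$ enters $\emptyset'$ while $n$ has not entered $Y'$, and $g(n,k)=0$ if $n$ enters $Y'$ and $k$ has not entered $\emptyset'$ earlier. The set $\{k:g(n,k)=1\}$ is included in $\emptyset'$ if $n\in Y'$. If $n\notin Y'$, it includes $\emptyset'$, and the inclusion is proper because $\emptyset'\not\leq_T X$. Thus the complement of $Y'$ is c.e.\ in $X\oplus\emptyset'$.
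\end{proof}

\subsection{Labeling the models}

For the rest of this section, $T$ is $\RCA$ or $\WKL$. By the relativized low basis theorem~\cite{JS}, fix $G\in\cS(\emptyset')$ with $G'\equiv_T\emptyset''$. Let $\cW$ be the family of $\omega$-models of $T$ that have a $G$-computable code. It has the closure property of Definition~\ref{def:label}.

We represent $G$-computable sets and members of $\cW$ by their indices relative to $G$. Since $G$ is arithmetical, so are the relations $\in$, $\subseteq$, $\prec$, and $\leq_T$ on indices. Every map $\ell\colon\cW\to F$ that is arithmetical on indices satisfies (L3). The sentence $\lambda_x$ says that, for some index $e$ with label $x$, the sets that exist are exactly the columns of $\Phi_e^G$. Here $G$ is replaced by its arithmetical definition. In the constructions below we always choose the least suitable index, so that each construction is computable in a fixed finite jump of $\emptyset$.

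We divide $\cW$ into three parts:
\begin{itemize}
\item $\cW_2$ consists of the models that contain $\emptyset'$;
\item $\cW_1$ consists of the models that contain a PA set but do not contain $\emptyset'$;
\item $\cW_0$ consists of the models that contain no PA set.
\end{itemize}
If $T=\WKL$, then $\cW_0$ is empty.

\begin{lemma}\label{lem:parts}
Every model in $\cW_2$ is a Scott set. Every Turing ideal coded in a member of $\cW_1$ is a Scott set. No Turing ideal is coded in a member of $\cW_0$.
\end{lemma}

\begin{proof}
We use Martin's theorem~\cite{Martin}: if $X\geq_T Y$ computes a function that dominates every $Y$-computable function, then $Y''\leq_T X'$. Suppose that $M\in\cW$ contains a set $Y$ that is \emph{high}, meaning that $\emptyset''\leq_T Y'$. If $M$ were not a Scott set, Lemma~\ref{lem:dom}(1) would give $\emptyset'''\leq_T Y''\leq_T G'$, which is false. Thus $M$ is a Scott set, and it contains some $X\gg Y$. If $\emptyset'\notin M$, then Lemma~\ref{lem:dr} gives $\emptyset''\leq_T X\oplus\emptyset'\leq_T G$, which is also false.

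Hence every member of $\cW$ with a high element is a Scott set in $\cW_2$. Now $\emptyset'$ is high, and by Lemma~\ref{lem:dom}(1) so is every code for a Turing ideal that is not a Scott set. Since a Scott set contains PA sets, all three claims follow.
\end{proof}

Say that two members of $\cW_1$ are equivalent if they contain a common PA set. This relation is transitive by Lemma~\ref{lem:pair}. We call its equivalence classes \emph{regions}. By Lemma~\ref{lem:parts}, a model coded in a member of a region belongs to the same region. A model in $\cW_2$ \emph{meets} a region if it contains a code for some member of that region.

\begin{lemma}\label{lem:regions}
Let $N\prec M$ be members of $\cW_2$. There are infinitely many regions $\cV$ such that $M$ meets $\cV$, and every $K\in\cW_2$ that meets $\cV$ includes $N$.
\end{lemma}

\begin{proof}
Let $Y\in M$ compute a code for $N$. Then $Y\notin N$ by diagonalization, so $Y>_T\emptyset'$. Let $P\leq_T Y$ be given by Lemma~\ref{lem:code}. The set $P$ does not compute $\emptyset'$, because $\emptyset'$ is a PA set and $Y\not\leq_T\emptyset'$. Thus $P$ computes a code for a Scott set in $\cW_1$. Let $\cV_Y$ be the region of that Scott set. Then $M$ meets $\cV_Y$.

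Each member of $\cV_Y$ contains a PA set $X\leq_T P$, and for each such set we have $X\oplus\emptyset'\equiv_T Y$. Hence every $K\in\cW_2$ that meets $\cV_Y$ contains $Y$, and so includes $N$. If $\cV_{Y_1}=\cV_{Y_2}$, then the two chosen Scott sets contain a common PA set $X$, and $Y_1\equiv_T X\oplus\emptyset'\equiv_T Y_2$. Because $M$ is a Scott set, there are infinitely many choices for the degree of $Y$.
\end{proof}

The next lemma will be applied to $\cW_2$, with $Z=\emptyset'$, and to each region, with $Z=\emptyset$.

\begin{lemma}\label{lem:label}
Let $Z$ be $\emptyset$ or $\emptyset'$, and let $\cV\subseteq\cW$ be arithmetical. Suppose that each member of $\cV$ contains a set $\gg Z$, and that $\cV$ contains every Scott set that contains $Z$ and is coded in a member of $\cV$. Let $M_0\in\cV$, and let $F$ be a frame with a greatest element $r$ and a least element. There is an arithmetical map $\ell\colon\cV\to F$ with $\ell(M_0)=r$ such that
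\begin{enumerate}
\item if $N\subseteq M$, then $\ell(N)\leq\ell(M)$;
\item if $y\leq\ell(M)$, then $y=\ell(N)$ for some $N\prec M$ in $\cV$.
\end{enumerate}
If $\cV$, $M_0$, and $F$ depend arithmetically on a number parameter, so does $\ell$.
\end{lemma}

\begin{proof}
We first unravel $F$, as in~\cite{HL}. Let $\widetilde F$ consist of the finite sequences $r=x_0\geq x_1\geq\dots\geq x_n$, ordered so that an extension lies below its initial segments, together with a copy of each least element of $F$. The copies lie below all elements of $\widetilde F$, including one another. Every finite subset of $\widetilde F$ has a greatest lower bound, up to equivalence. Map each sequence to its last entry and each copy to its original. This map is monotone, and it takes the points below any point onto the points below its image. It is therefore enough to define $\ell$ with values in $\widetilde F$.

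We build $\ell$ in stages, starting with $\ell(M_0)=(r)$. At each stage, finitely many models have labels, and (1) holds for them. There are two kinds of steps.

To label a given unlabeled $M\in\cV$, use a greatest lower bound of the labels of the labeled models that include $M$. This preserves (1), because the label of any labeled model included in $M$ is a lower bound for the same labels.

To meet (2) for a labeled $M$ and a point $y\leq\ell(M)$, apply Lemma~\ref{lem:fresh} to the labeled models that do not include $M$, and to one member of $\DNR(Z)$ from each labeled model. We obtain $N\prec M$ in $\cV$ that includes no labeled model. In particular, $N$ is unlabeled. Every labeled model that includes $N$ also includes $M$. Thus setting $\ell(N)=y$ preserves (1).

There are countably many requirements, and we meet them in turn. The procedure is uniform in the data.
\end{proof}

\begin{theorem}[Completeness for $\RCA$ and $\WKL$]
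Let $F$ be an r-frame if $T=\RCA$, and a w-frame if $T=\WKL$. After a new greatest element is added to $F$, there is a labeling of $\cW$ onto $F$.
\end{theorem}

\begin{proof}
Let $m$ be a minimal point below all branching points, chosen to be terminal if $T=\RCA$. Adding a new greatest element $r$ preserves this property, and it does not affect truth at the old points. Let $F_2=\{x:m\leq x\}$. If $y\notin F_2$, then $y$ is not branching, so $\{z:z\leq y\}$ has a least element.

First, apply Lemma~\ref{lem:label} to $\cW_2$ and $F_2$, giving the label $r$ to the model coded by $G$.

Next, list the pairs $(M,y)$ with $M\in\cW_2$, $y\leq\ell(M)$, and $y\notin F_2$. For each pair in turn, choose $M^-\prec M$ in $\cW_2$ with $\ell(M^-)=\ell(M)$. By Lemma~\ref{lem:regions}, choose a region $\cV$, not chosen before, such that $M$ meets $\cV$ and every member of $\cW_2$ that meets $\cV$ includes $M^-$. Choose $M_0\prec M$ in $\cV$, and apply Lemma~\ref{lem:label} to $\cV$ and $\{z:z\leq y\}$, giving $M_0$ the label $y$.

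Finally, apply Lemma~\ref{lem:label} to each region that was never chosen and the frame $\{z:z\leq m\}$. Give each model in $\cW_0$ the label $m$. The resulting map is arithmetical, so (L3) holds. We verify (L1) and (L2) for the models coded in a given $K\in\cW$.

\textbf{Case 1:} $K\in\cW_0$. Then $T=\RCA$, no model of $T$ is coded in $K$, and the label $m$ is terminal.

\textbf{Case 2:} $K\in\cW_1$. All models of $T$ coded in $K$ lie in the region of $K$, so both properties follow from Lemma~\ref{lem:label}.

\textbf{Case 3:} $K\in\cW_2$. For (L2), a point $y\leq\ell(K)$ is provided by Lemma~\ref{lem:label} if $y\in F_2$, and by the region chosen for $(K,y)$ otherwise. For (L1), let $N\prec K$. If $N\in\cW_2$, we use Lemma~\ref{lem:label}. If $N$ is in $\cW_0$ or in a region that was never chosen, then $\ell(N)\leq m\leq\ell(K)$. If $N$ is in the region chosen for $(M,y)$, then $K$ includes the corresponding model $M^-$, and
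\[
\ell(N)\leq y\leq\ell(M)=\ell(M^-)\leq\ell(K).
\]

Thus $\ell$ is a labeling. It is onto by (L2), because $r$ is in its range.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Comparing the four logics}

In this section, we use the finite frames to compare the logics with one another, with provability logic, and with s-logic.

\begin{corollary}[Decidability and separation]
The logics $\LR$, $\LW$, $\LA$, and $\Grz$ are decidable. We have $\LW\subsetneq\LR\subsetneq\LA$ and $\Grz\subsetneq\LA$, while $\Grz$ is incomparable with $\LW$ and $\LR$. None of $\LW$, $\LR$, and $\LA$ is finitely axiomatizable.
\end{corollary}

\begin{proof}
Each logic is c.e., and so is its complement by Theorem~\ref{thm:fmp}. Over $\Sfour$, the axiom $\mathsf a_n$ implies $\mathsf r_n$, and $\mathsf r_n$ implies $\mathsf w_n$. The axiom $\mathsf w_2$ fails on the full binary tree of height two. The axiom $\mathsf r_2$ fails on the w-frame consisting of a root above two incomparable two-element clusters: let $q_1$ hold at one point of each cluster, and let $q_2$ hold elsewhere. Grzegorczyk's axiom fails on the r-frame consisting of a two-element cluster and an isolated point. This gives the stated comparisons.

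For $n\geq2$, consider the partial order with terminal points $t_0,\dots,t_n$, points $x_0,\dots,x_n$ such that $x_i$ lies above exactly those $t_j$ with $j\neq i$, and a root. Any $n$ nonterminal points lie above a common terminal point, so $\Grz$ and $\mathsf a_1,\dots,\mathsf a_n$ are valid. The $n+1$ branching points $x_i$ have no common lower bound, so $\mathsf w_{n+1}$ fails. Thus no finite subset of the axioms for $\LW$, $\LR$, or $\LA$ suffices.
\end{proof}

\begin{corollary}
If $\Box A$ is interpreted by $[A^*]$ alone, then $\GL$ is sound but not complete for $\ACA$.
\end{corollary}

\begin{proof}
Soundness is contained in the proof of Lemma~\ref{lem:lob}. In $\mathsf w_2$, replace each subformula $\Box B$ recursively with $B\land\Box B$. By Theorem~\ref{thm:main}, $\ACA$ proves every instance of the resulting formula. That formula fails on the full binary tree of height two with its strict order, so it is not in $\GL$.
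\end{proof}

Finally, the differences among the base theories cannot be detected by s-formulas. Recall from~\cite{MSS} that a set of s-formulas is satisfiable if there is a nonempty set of propositional valuations that contains a counterexample to each of its nonimplications and to none of its implications.

\begin{corollary}
Let $T$ be one of the Big Five. A finite set $\Gamma$ of s-formulas is satisfiable if and only if $(\bigwedge\Gamma)^*$ holds in some countable $\omega$-model of $T$ under some $T$-interpretation.
\end{corollary}

\begin{proof}
If $\Gamma$ is satisfiable, then finitely many valuations suffice. Arrange them in a chain. This is an a-frame, so it validates all four logics, and $\bigwedge\Gamma$ holds at its top. Now apply Theorem~\ref{thm:main}. Conversely, if $M$ satisfies $(\bigwedge\Gamma)^*$, then the valuations induced by the models $N\preceq M$ of $T$ satisfy $\Gamma$.
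\end{proof}

We have not determined the logic of the operator $[\,\cdot\,]$ alone for the three weakest systems, nor the logics obtained when the variables range only over $\Pi^1_2$ sentences. It would also be interesting to know which logics arise from base theories outside the Big Five, such as $\RCA+\mathsf{RT}^2_2$.

\end{document}
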